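# Limits of Bandwidth Selection for the Smoothed Peterson Estimator

Claude

*Autonomous unpublished manuscript*

## Summary

Berg and Suaray smoothed Peterson's representation of the Kaplan–Meier estimator, using one bandwidth in the numerator and another in the denominator. We determine how much can be gained by choosing vanishing bandwidths from the data. The lifetime and censoring densities are twice continuously differentiable. Risk is mean integrated squared error on a compact interval inside the follow-up period, on whose interior the lifetime density is positive.

Locally uniformly, the best relative reduction of the Kaplan–Meier risk has order $n^{-1/3}$. We find its exact constant over all bandwidth selectors.

At almost every law the answer is very different. An explicit selector achieves a reduction of $1/\log n$, and it achieves $1/\log^2 n$ when the denominator bandwidth is restricted to $O(n^{-1/3})$. Under product measures on smooth hazards, no estimator improves the first rate and no restricted selector improves the second. The logarithmic statements hold up to powers of $\log\log n$.

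*Keywords and phrases:* Censoring, Bandwidth Selection, Lower Bounds, Superefficiency

*AMS Classification:* 62G05, 62G20, 62N02

## 1 Introduction

Smoothing with a nonnegative kernel typically reduces the mean squared error of the empirical distribution function by a fraction of order $n^{-1/3}$ [1, 17]. Related gains are known for censored data [9]. Golubev and Levit [11] found second-order minimax risks for complete data. Berg and Politis [3] used infinite-order kernels to obtain a fraction that is a negative power of $n$ under finite smoothness, and $1/\log n$ for complete data with an exponentially decaying characteristic function. Band-limited laws admit a constant fraction [3, 7].

Berg and Suaray [4] took another route. They smoothed the numerator and denominator in Peterson's representation [16] of the Kaplan–Meier estimator (KME) [13]. They selected the numerator bandwidth by bootstrapping the mean integrated squared error (MISE), and used a reference rule of order $n^{-1/3}$ for the denominator. They established strong consistency and reported large gains in simulations, but left the risk of the estimator open.

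The bootstrap, like cross-validation [5], aims at the best nonrandom bandwidth. The lower bounds of Hall and Marron [12] and Fan and Marron [8] describe how accurately an optimal bandwidth for a density can be estimated. For survival functions, however, it is not clear that the nonrandom optimum is the right target. Its mean relative gain has order $n^{-1/3}$, while the realized gain fluctuates at the larger order $n^{-1/6}$. A selector might exploit this fluctuation.

We prove that no selector can do so throughout a neighborhood, and we find the sharp constant. We then construct a selector that does so at almost every law. With a nonnegative kernel and two derivatives, it nearly reaches the gain obtained in [3] for analytic densities. The best such gain depends on whether one bandwidth or both may exceed the order $n^{-1/3}$.

The construction is in the tradition of Hodges' superefficient estimator. Le Cam's theorem [14] excludes a fixed relative gain on a set of positive measure; see [2, 19] for developments and [6] for nonparametric superefficiency. Here the gain vanishes, and the question is its rate. The proofs use the integration by parts behind the van Trees inequality [10] and an approximate form of Stein's identity [18].

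Section 2 fixes notation. Section 3 gives the locally uniform bound, and Section 4 gives the results at almost every law. Proofs are in the appendices.

## 2 Notation and Preliminaries

The lifetimes $X_i$ and censoring times $Y_i$ are independent i.i.d. positive sequences. Their survival functions are $S,H$ and their densities are $f,f_Y$. We observe $Z_i=\min(X_i,Y_i)$ and $\Delta_i=1_{[X_i\le Y_i]}$ for $i\le n$. Put
$$G=SH,\qquad g=fH,\qquad \lambda=g/G,$$
$$N_n(t)=\frac1n\sum_i\Delta_i1_{[Z_i\le t]},\qquad G_n(t)=\frac1n\sum_i1_{[Z_i\ge t]}.$$
Time is scaled so that the interval of interest is $[0,1]$. A law $P=(f,f_Y)$ is *regular* if

**(R1)** $f$ and $f_Y$, extended by zero, belong to $C^2(\mathbb R)$;

**(R2)** $f>0$ on $(0,1)$, and $G(1)>0$.

Lognormal laws, used in [4], are regular.

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,1]$, and let $\hat S$ be the KME. The *gain* of an estimator $T_n$ is
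$$D_n(P)=n\,E_P\big(\|\hat S-S\|^2-\|T_n-S\|^2\big).$$
Since $nE\|\hat S-S\|^2$ has a finite positive limit, $D_n$ is asymptotically proportional to the relative reduction in MISE.

Let $\Phi$ consist of the functions $\varphi\in C^2[0,\infty)$ that vanish on $[1,\infty)$ and satisfy $\|\varphi\|_\infty<1/2$. With the $C^2$ norm it is an open subset of a Banach space. Given a regular $P$, let $P_\varphi$ have hazard $\lambda(1+\varphi)$ and the same censoring law. It is again regular.

We also need a probability measure on $\Phi$. Choose a smooth $e\ge0$, supported in $[-1,1]$, with $\sum_{i\in\mathbb Z}e(t-i)=1$. Fix any $p>2$ and put
$$\varphi_\theta=\sum_{l\ge1}\sum_{i=1}^{2^l-1}\theta_{li}e_{li},\qquad e_{li}(t)=e(2^lt-i).\tag{2.1}$$
Under $\Pi$, the $\theta_{li}$ are independent and uniform on $[-2^{-pl},2^{-pl}]$. The functions (2.1) form a compact subset of $\Phi$, which we call the *cube*.

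## 3 The Best Locally Uniform Gain

### 3.1 The Estimator and Its Bias

Let $K$ be a bounded symmetric probability density supported in $[-1,1]$, and let $K_a(u)=K(u/a)/a$. For $h=(h_1,h_2)$, the smoothed Peterson estimator is
$$\breve S_h(x)=\exp\left[-\int_0^x\frac{(K_{h_1}\star dN_n)(u)}{(K_{h_2}\star G_n)(u)}\,du\right].$$
Where this is undefined, it may be given any value in $[0,1]$. Write $|h|=\max(h_1,h_2)$. A *selector* is a sequence of pairs of positive statistics with $|h|\le\epsilon_n$ for some nonrandom $\epsilon_n\to0$.

With $\mu=\int u^2K(u)\,du$, define
$$a_1(x)=-\frac\mu2S(x)\int_0^x\frac{g''}{G},\qquad a_2(x)=\frac\mu2S(x)\int_0^x\frac{gG''}{G^2},$$
$$\kappa=c_K\int_0^1\frac fH,\qquad c_K=\frac12\iint|u-v|K(u)K(v)\,du\,dv.$$
The leading bias is $b_h=h_1^2a_1+h_2^2a_2$. By Lemma A.1, $a_1$ and $a_2$ are linearly independent at every regular law. Hence
$$\Gamma(P)=\max_{s_1,s_2\ge0}\big\{\kappa s_1-\|s_1^2a_1+s_2^2a_2\|^2\big\}$$
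is finite and positive. It equals $3\kappa s_1/4$ at the unique maximizer
$$s_1=\left(\frac{\kappa}{4\|a_1+\rho a_2\|^2}\right)^{1/3},\qquad s_2=\sqrt\rho\,s_1,\qquad \rho=\frac{(-\langle a_1,a_2\rangle)^+}{\|a_2\|^2}.\tag{3.1}$$

We estimate the unknown quantities by
$$\hat a_1=n^{2/5}\big(\breve S_{(n^{-1/5},1/n)}-\hat S\big),\quad \hat a_2=n^{2/5}\big(\breve S_{(1/n,n^{-1/5})}-\hat S\big),\quad \hat\kappa=c_K\int_0^1\frac{\hat S^2}{G_n^2}\,dN_n.$$
The *joint plug-in selector* inserts these in (3.1) and takes $h_i=\hat s_in^{-1/3}$. Here and in Section 4.1, the bandwidths that we select are truncated to $[1/n,n^{-1/4}]$, and are set to $1/n$ when their formulas are undefined.

### 3.2 A Bound for Every Selector

**Theorem 1.** *Let $P$ be regular.*

*(a) For every selector there are $\varphi_n\to0$ in $\Phi$ such that*
$$\limsup_n n^{1/3}D_n(P_{\varphi_n})\le\Gamma(P).$$

*(b) For the joint plug-in selector, $n^{1/3}D_n(P_{\varphi_n})\to\Gamma(P)$ whenever $\varphi_n\to0$ in $\Phi$.*

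*(c) For every selector, $\liminf_n n^{1/3}D_n(P_\varphi)\le\Gamma(P_\varphi)$ for all $\varphi$ in a dense $G_\delta$ subset of $\Phi$.*

**Remark 1.** Part (a) covers every bootstrap, cross-validation or plug-in rule whose search range shrinks to zero. Part (b) confirms, for integrated risk, the improvement anticipated in Remark 1 of [4]. The denominator bandwidth affects the leading constant. If $h_2=cn^{-1/3}$ for a constant $c\ne s_2$, the proof of (a) gives a bound strictly below $\Gamma(P)$, however $h_1$ is selected.

## 4 The Best Gain at Almost Every Law

### 4.1 A Lattice Selector

Bandwidths near $n^{-1/4}$ move the estimator along $a_1$ and $a_2$ by amounts near its standard error. We use them to push the estimator away from a sparse lattice. This helps unless the truth is close to a lattice point, and for almost every law that happens only finitely often.

Let $d\in\{1,2\}$ be the number of bandwidths used in this way. If $d=1$, then $h_2$ may be any positive statistic bounded by a constant times $n^{-1/3}$. For $4^k\le n<4^{k+1}$, put
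$$R=\log k,\qquad M=\sqrt n\,2^{-k}k^{1/d}R^4.$$
Fix a smooth nonincreasing function $\chi$, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. For $y\in\mathbb R^d$ define $\psi(y)=y\,\vartheta(y)\,q(|y|)$, where $|y|$ is the Euclidean norm and
$$\vartheta(y)=\prod_{i=1}^d\left(\frac{y_i^+}{|y|}\right)^3,\qquad q(r)=\frac{\{1-\chi(r/R)\}\,\chi\big(r/(M\log R)\big)}{(r\log r)^2}.$$
The field $\psi$ is zero near the origin, is $C^2$, and has nonnegative coordinates.

**Step 1.** With $\hat V(x)=\int_0^xG_n^{-2}\,dN_n$, compute
$$\hat c_i(y)=G_n(y)\int_0^1\hat a_i(x)\hat S(x)\hat V(x\wedge y)\,dx,\qquad i\le d.$$

**Step 2.** Fix an enumeration of the $d$-tuples of distinct rationals in $(0,1)$. Among its first $n$ members, take the first $(x_1,\dots,x_d)$ for which the matrix $\hat A_{ji}=\hat c_i(x_j)$ satisfies $|\det\hat A|>1/\log n$.

**Step 3.** With $U=\sqrt n\,(G_n(x_j))_{j\le d}$, set
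$$h_i^2=n^{-2/3}+n^{-1/2}\sum_{z\in M\mathbb Z^d}\psi_i\big(\hat A^{-1}(U-z)\big),\qquad i\le d.$$

Let $\mathcal N_d$ be the set of $u\in\mathbb R^d$ such that
$$\operatorname{dist}\big(u,\;2^{-k}k^{1/d}(\log k)^4\,\mathbb Z^d\big)<2^{-k}(\log k)^2$$
for infinitely many $k$. It is Lebesgue null, because $\sum k^{-1}(\log k)^{-2d}<\infty$. Call a law *exceptional* if $(G(x_j))_{j\le d}\in\mathcal N_d$ for some $d\le2$ and some distinct rationals $x_j\in(0,1)$.

For every regular $P$, the law $P_{\varphi_\theta}$ is $\Pi$-almost surely not exceptional. Indeed, for $x_1<x_2$, choose one bump $e_{li}$ supported in $(0,x_1)$ and one supported in $(x_1,x_2)$. Given the other coefficients, $(\log G(x_1),\log G(x_2))$ is an invertible affine function of these two coefficients, and so has a density. Similarly, if $S=H$ is lognormal, Lebesgue-almost no parameter pair is exceptional.

**Theorem 2.** *Let $d\in\{1,2\}$. The lattice selector satisfies $D_n(P)\to0$ at every regular law. If $P$ is regular and not exceptional, then*
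$$D_n(P)\ge(\log n)^{-2/d}(\log\log n)^{-12}\qquad\text{for all sufficiently large }n.$$

### 4.2 Optimality of the Exponents

**Theorem 3.** *Fix a regular $P$, and let $\Pi$ be as in (2.1).*

*(a) For every sequence of estimators and $\Pi$-almost every $\theta$,*
$$D_n(P_{\varphi_\theta})\le(\log n)^{-1}(\log\log n)^3\qquad\text{for infinitely many }n.$$

*(b) For every selector with $h_2\le Cn^{-1/3}$, where $C$ is nonrandom, and $\Pi$-almost every $\theta$,*
$$D_n(P_{\varphi_\theta})\le(\log n)^{-2}(\log\log n)^7\qquad\text{for infinitely many }n.$$

**Remark 2.** In this sense, two bandwidths achieve as much as any estimator can, up to iterated logarithms. The restriction $h_2=O(n^{-1/3})$, which is condition (B4) of [4], costs a factor $\log n$. Theorem 2 is not uniform in $P$ and is not a practical recommendation. Its inequality holds at $\Pi$-almost every law but, by Theorem 1(c), only on a meagre subset of $\Phi$.

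## A Proof of Theorem 1

Throughout the appendices, $n$ is large, $L=\log n$, and $\xi=\sqrt n(\hat S-S)$. For an estimator $\hat S+\gamma/\sqrt n$ we have $D_n=E\,\mathcal D(\gamma)$, where
$$\mathcal D(\gamma)=-\|\gamma\|^2-2\langle\gamma,\xi\rangle\le\|\xi\|^2.$$
The estimates in this appendix are uniform over $P_\varphi$, for $\varphi$ in a small $C^2$ ball about zero or in the cube. All functions are considered on a fixed neighborhood of $[0,1]$ on which $G$ is bounded below.

**Lemma A.1.** *The functions $a_1,a_2$ are linearly independent, so $\|b_h\|\ge c|h|^2$. As functions of $\varphi$, they are Lipschitz from the $C^1$ norm to the supremum norm.*

*Proof.* A relation $c_1a_1+c_2a_2=0$ gives $c_1g''=c_2gG''/G$. If $c_1\ne0$, this linear differential equation and $g(0)=g'(0)=0$ force $g=0$. If $c_1=0\ne c_2$, then $G''=0$ on $(0,1)$, and $G'(0)=0$ contradicts $-G'\ge g>0$. For the last assertion, one integration by parts expresses $a_1$ through $g'$, and both $g'$ and $G''$ involve only one derivative of $\varphi$. ∎

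Put $\alpha(t)=N_n(t)-\int_0^tg$ and $\beta=G_n-G$. Let $\Omega_n$ be the event that, for all $s,t$,
$$|\alpha(t)-\alpha(s)|+|\beta(t)-\beta(s)|\le L\sqrt{|G(t)-G(s)|/n}+L^2/n.$$
Bernstein's inequality on a grid of quantiles of mesh $1/n$, followed by monotonicity, gives $P(\Omega_n^c)\le Cn^2e^{-cL^2}$. We may therefore ignore $\Omega_n^c$ in expectations of polynomially bounded variables. On $\Omega_n$, both $\alpha$ and $\beta$ are $O(L/\sqrt n)$, and their increments over a distance $\delta$ are $O(\omega(\delta))$, where
$$\omega(\delta)=L\sqrt{\delta/n}+L^2/n.$$

Let $d\mathbb M=dN_n-\lambda G_n\,dt=d\alpha-\lambda\beta\,dt$ be the counting process martingale. For bounded nonrandom $w$ supported in $[0,1]$, we have $nE(\int w\,d\mathbb M)^2=\int w^2g$. Define
$$W(x)=\int_0^x\frac{d\mathbb M}G=\frac{\alpha(x)}{G(x)}+\int_0^x\frac{\alpha G'-\beta g}{G^2},\qquad \xi_0=-\sqrt n\,SW.\tag{A.1}$$
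Each $\xi_0(x)$ is a normalized sum of bounded, centered i.i.d. variables. The first assertion of the next lemma is a version of the usual representation of the KME [15].

**Lemma A.2.** *On $\Omega_n$, uniformly on $[0,1]$ and over all sufficiently small $h$, we have $\xi=\xi_0+O(L^3/\sqrt n)=O(L)$ and*
$$\gamma_h:=\sqrt n(\breve S_h-\hat S)=\sqrt n\,b_h+\zeta+O(e_h),$$
*where*
$$\zeta=-\sqrt n\,\frac{K_{h_1}\star\alpha-\alpha}{H}=O\big(\sqrt n\,\omega(h_1)\big),\qquad e_h=\sqrt n|h|^3+L|h|^{3/2}+\frac{L^3}{\sqrt n}.$$

*Proof.* We use two deterministic estimates.

First, suppose $F_1$ and $F_2$ have increments $O(\omega)$, that $F_1=O(L/\sqrt n)$, and that $F_2$ has total variation $O(1)$. Then
$$\int_0^xF_1\,dF_2=O(L^3/n).\tag{A.2}$$
To see this, compare successive dyadic Riemann sums, as in Young [20]. The coarsest sum is $O(L^2/n)$. While $2^j\le n/L^2$, the $j$th refinement changes the sum by $O(2^j\omega(2^{-j})^2)=O(L^2/n)$. The last sum is within $O(\omega(L^2/n))=O(L^2/n)$ of the integral.

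Second, suppose $F(0)=0$ and $w\in C^1$. Write $\operatorname{osc}_a$ for the largest increment over a distance at most $a$. Then
$$\Big|\int_0^x(K_a\star F-F)w\Big|\le Ca\big\{\|w\|_\infty\operatorname{osc}_aF+\|F\|_\infty(a\|w'\|_\infty+\operatorname{osc}_aw')\big\}.\tag{A.3}$$
Indeed, for $|t|\le a$ a change of variables shows that $\int_0^x\{F(u-t)-F(u)\}w(u)\,du$ equals $t\{\int_0^xFw'-F(x)w(x)\}$ up to this error. The term linear in $t$ integrates to zero against $K_a$.

Now let a subscript $i$ on $g,G,\alpha,\beta$ denote convolution with $K_{h_i}$. The numerator of the estimator is $\hat g=g_1+\alpha_1'$, which is nonnegative and has mass at most one. The denominator is $G+\tilde G$, where $\tilde G=(G_2-G)+\beta_2=O(|h|^2+L/\sqrt n)$. Thus
$$-\log\breve S_h(x)=\int_0^x\frac{\hat g}G-\int_0^x\frac{\hat g\tilde G}{G^2}+O(|h|^4+L^2/n).$$

Replacing $\hat g$ by $g$ in the second integral costs $O(|h|^4+|h|^2L/\sqrt n+L^3/n)$. Here we use $g_1-g=O(|h|^2)$, apply (A.2) to $\int\beta_2G^{-2}d\alpha_1$, and integrate $\int(G_2-G)G^{-2}d\alpha_1$ by parts, noting that $\|G_2-G\|_{C^1}=O(|h|^2)$.

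Taylor's formula with integral remainder gives
$$\int_0^x\frac{g_1-g}G-\int_0^x\frac{g(G_2-G)}{G^2}=-\frac{b_h(x)}{S(x)}+O(|h|^3).$$
No third derivative of $g$ is needed, because shifting $g''$ by $t$ changes $\int_0^xg''/G$ by $O(|t|)$.

By (A.3), replacing $\beta_2$ by $\beta$ in $\int_0^xg\beta_2/G^2$ costs $O(|h|\omega(|h|))$. Integration by parts and (A.3) also give
$$\int_0^x\frac{d(\alpha_1-\alpha)}G=\frac{(\alpha_1-\alpha)(x)}{G(x)}-\alpha_1(0)+O\big(|h|\omega(|h|)\big).$$
Since $1-G(t)=O(t^3)$, we have $\alpha_1(0)=O(e_h/\sqrt n)$ on $\Omega_n$. Altogether,
$$-\log\breve S_h=-\log S+W-b_h/S+(\alpha_1-\alpha)/G+O(e_h/\sqrt n).$$

The same expansion without smoothing gives
$$-\log\hat S(x)=\int_0^x\frac{dN_n}{G_n}+O(1/n)=-\log S(x)+W(x)+O(L^3/n).$$
Exponentiating proves the lemma. ∎

**Lemma A.3.** *Let $\bar h=Ln^{-1/4}$ and $\epsilon_n\to0$. On $\Omega_n$, $\mathcal D(\gamma_h)\le0$ whenever $\bar h<|h|\le\epsilon_n$. For every $\delta>0$ there are random variables $\mathcal R_n\ge0$, not depending on $h$, with $E\mathcal R_n=o(n^{-1/3})$, such that on $\Omega_n$, for all $|h|\le\bar h$,*
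$$\big|\mathcal D(\gamma_h)-\kappa h_1+n\|b_h\|^2+2\sqrt n\langle b_h,\xi\rangle\big|\le\delta n|h|^4+\mathcal R_n.$$

*Proof.* In the first range, Lemmas A.1 and A.2 give $\|\gamma_h\|\ge cL^2\ge2\|\xi\|$. In the second range, $\gamma_h=O(L^2)$, so
$$\mathcal D(\gamma_h)=-\|\sqrt n\,b_h+\zeta\|^2-2\sqrt n\langle b_h,\xi\rangle-2\langle\zeta,\xi_0\rangle+O(L^2e_h).$$

By (A.3) with $w=a_i/H$, we have $\sqrt n\langle b_h,\zeta\rangle=O(L\sqrt n|h|^3)$. By (A.1), the function $w=(\xi_0+\sqrt n\,\alpha/H)/H$ has $\|w\|_\infty+\|w'\|_\infty=O(L)$ and $\operatorname{osc}_aw'=O(\sqrt n\,\omega(a))$. This $w$ is only Lipschitz and piecewise $C^1$, but the proof of (A.3) applies unchanged. Hence we may replace $\xi_0$ by $-\sqrt n\,\alpha/H$ in $\langle\zeta,\xi_0\rangle$, at a cost of $O(Le_h)$.

The remaining terms containing $\zeta$ sum to $n\int_0^1(\alpha^2-\alpha_1^2)H^{-2}$. Now
$$\alpha^2-\alpha_1^2=\alpha^2-K_{h_1}\star(\alpha^2)+\frac12\iint\{\alpha(\cdot-h_1u)-\alpha(\cdot-h_1v)\}^2K(u)K(v)\,du\,dv.$$
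Apply (A.3) to $F=n\alpha^2$, and shift the variable of integration in the last term. Up to $O(L^2e_h)$, we are left with
$$\frac12\iint Q(h_1|u-v|)K(u)K(v)\,du\,dv,\qquad Q(t)=n\int_0^1\frac{\{\alpha(x+t)-\alpha(x)\}^2}{H(x)^2}\,dx.$$

Let $I=\int_0^1f/H$. Then $EQ(t)=tI+O(t^2)$. Moreover $Q(t)=n^{-1}\sum_{i,j}k_{ij}$, where the kernel $k_{ij}$ is degenerate for $i\ne j$ and
$$|k_{ij}|\le Ct\,1_{[|Z_i-Z_j|\le t,\ Z_i\le1+t]}+Ct^2.$$
It follows that $\operatorname{Var}Q(t)=O(t^3+t^2/n)$.

Cover $[n^{-1/2},2\bar h]$ by a geometric grid of ratio $1+L^{-6}$. It has $O(L^7)$ points. For $t,t'$ in one grid interval, on $\Omega_n$,
$$|Q(t)-Q(t')|\le Cn\,\omega(t)\,\omega(|t-t'|)=O(t/L).$$
Summing variances over the grid shows that
$$\varepsilon^*=1_{\Omega_n}\sup_{n^{-1/2}\le t\le2\bar h}|Q(t)/t-I|$$
tends to zero in mean square. For $t<n^{-1/2}$ we have $Q(t)=O(L^2/\sqrt n)$ on $\Omega_n$.

The total error is therefore $O(L^2e_h+\varepsilon^*|h|)$. Young's inequality bounds it by
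$$\delta n|h|^4+C_\delta\big\{L^4\bar h^2+L^3\bar h^{3/2}+L^5n^{-1/2}+(\varepsilon^*)^{4/3}n^{-1/3}\big\}.$$
The second term serves as $\mathcal R_n$. ∎

We shall use two facts about scores. At $P_\varphi$, the score for $s$ in the family $P_{\varphi+su/\sqrt n}$ is
$$\sigma(u)=\sqrt n\int\frac{u}{1+\varphi}\,d\mathbb M.\tag{A.4}$$
Also, suppose a coordinate of the parameter has an independent prior density $\varpi$ that vanishes at its endpoints. Integration by parts in that coordinate gives
$$E(\partial\log\text{likelihood}\mid\text{data})=-E(\varpi'/\varpi\mid\text{data}).\tag{A.5}$$

*Proof (Theorem 1).* (a) We have $\langle a_i,\xi_0\rangle=\sqrt n\int u_i\,d\mathbb M$, where
$$u_i(y)=-\frac{1_{[y\le1]}}{G(y)}\int_y^1a_iS.$$
Compute $u_i$ at $P$, and remove its corner at 1 by setting $\tilde u_i(y)=u_i(y)\{1-\chi(n^{1/6}(1-y))\}$, with $\chi$ as in Section 4.1. Then
$$\|\tilde u_i-u_i\|=O(n^{-1/4}),\qquad\|\tilde u_i\|_{C^1}=O(1),\qquad\|\tilde u_i\|_{C^2}=O(n^{1/6}).$$

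Let $\varphi=t_1\tilde u_1+t_2\tilde u_2$, where $t_1,t_2$ are independent with cosine-squared densities on $[-n^{-1/4},n^{-1/4}]$. Each of these densities has Fisher information $O(\sqrt n)$. Also $\|\varphi\|_{C^1}=O(n^{-1/4})$ and $\|\varphi\|_{C^2}=O(n^{-1/12})$.

By Lemmas A.1 and A.2 and the martingale isometry, $\langle a_i(P_\varphi),\xi\rangle-\sigma(\tilde u_i)$ has second moment $O(n^{-1/2})$ under $P_\varphi$. Since $\sigma(\tilde u_i)$ is $n^{-1/2}$ times the score for $t_i$, (A.5) shows that
$$m_i=E\big(\langle a_i(P_\varphi),\xi\rangle\mid\text{data}\big)\qquad\text{satisfies}\qquad Em_i^2=O(n^{-1/2}).$$

Given a selector, replace $h$ by $(0,0)$ when $|h|>\bar h$, and interpret this as using the KME. By Lemma A.3, the replacement cannot decrease $\mathcal D$ on $\Omega_n$. Since $h$ is a statistic, conditioning turns the cross term of that lemma into $2\sqrt n\sum_ih_i^2m_i$. Its absolute value is at most $\delta n|h|^4+C(m_1^2+m_2^2)/\delta$. The prior average of $D_n$ is therefore at most
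$$\sup_h\big\{(\kappa+\delta)h_1-(1-C\delta)\,n\|b_h\|^2\big\}+o(n^{-1/3}),$$
with $\kappa$ and $b_h$ computed at $P$. Choose $\varphi_n$ in the support of the prior with gain at most the average, and let $\delta\to0$.

(b) On $\Omega_n$, Lemma A.2 gives
$$\|\hat a_i-a_i\|_\infty+|\hat\kappa-\kappa|=O(Ln^{-1/5}).\tag{A.6}$$
By (3.1), $s_1^2$ and $s_2^2$ are locally Lipschitz in $(\kappa,a_1,a_2)$. Hence $h_i^2=n^{-2/3}\{s_i^2+O(Ln^{-1/5})\}$. Since $E\xi_0=0$, the cross term in Lemma A.3 has expectation $O(L^2n^{-1/6-1/5})=o(n^{-1/3})$. That lemma and the continuity of $\Gamma$ give the result.

(c) For fixed $n$, $D_n(P_\varphi)$ is continuous in $\varphi$, because the estimators are bounded. So the sets
$$\bigcup_{n\ge j}\{\varphi:n^{1/3}D_n(P_\varphi)<\Gamma(P_\varphi)+1/j\},\qquad j\ge1,$$
are open. They are dense by (a), applied at each $P_\varphi$. Baire's theorem completes the proof. ∎

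## B Proof of Theorem 2

**Lemma B.1.** *Fix an invertible $d\times d$ matrix $A$, and put $v(x)=\sum_{z\in M\mathbb Z^d}\psi(A^{-1}(x-z))$.*

*(i) The field $v$ and its first two derivatives are $O(1/R)$. Its derivatives with respect to $A$ are $O(\log^2R)$, locally uniformly in $A$.*

*(ii) If $\operatorname{dist}(x,M\mathbb Z^d)\ge R^2/2$, then*
$$\Psi(x):=-\Big\|\sum_iv_i(x)a_i\Big\|^2-2\sum_{i,j}A_{ji}\,\partial_jv_i(x)\ge\frac{c}{M^2\log^3M}.$$

*Proof.* Write $y=A^{-1}(x-z)$. Only terms with $R\le|y|\le2M\log R$ contribute. There are $O(\log^2R)$ of them, and all but at most one have $|y|\ge cM$. In this range $\psi$ and its first two derivatives are $O(1/|y|)$. This proves (i).

In (ii), every $y$ has $|y|\ge2R$. The function $\vartheta$ is homogeneous of degree zero and $d\le2$, so with $r=|y|$,
$$\operatorname{div}\psi(y)=\vartheta(y)\{d\,q(r)+rq'(r)\}\le-\frac{2\vartheta(y)q(r)}{\log r}.$$
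Put $t(x)=\sum_z\vartheta(y)q(|y|)/\log|y|$. The chain rule gives
$$\sum_{i,j}A_{ji}\,\partial_jv_i(x)=\sum_z\operatorname{div}\psi(y)\le-2t(x).$$
By the Cauchy–Schwarz inequality,
$$|v(x)|^2\le t(x)\sum_z\vartheta(y)q(|y|)|y|^2\log|y|\le t(x)\Big(\frac1{\log R}+\frac{C\log^2R}{\log M}\Big)=o(t(x)).$$
Hence $\Psi(x)\ge t(x)$. For a sufficiently large constant $C_1$, some $y$ lies in $[C_1M,2C_1M]^d$. Its term alone gives $t(x)\ge cM^{-2}\log^{-3}M$. ∎

*Proof (Theorem 2).* Let $V(x)=\int_0^xg/G^2$. The contribution of one observation to $nW(x)$ is
$$\frac{\Delta1_{[Z\le x]}}{G(Z)}-\int_0^x1_{[Z\ge u]}\frac{\lambda(u)}{G(u)}\,du.$$
Its covariance with $1_{[Z\ge y]}$ is $-G(y)V(x\wedge y)$. Therefore
$$c_i(y):=\operatorname{Cov}\big(\langle a_i,\xi_0\rangle,\sqrt n\,G_n(y)\big)=G(y)\int_0^1a_i(x)S(x)V(x\wedge y)\,dx.$$
Since $(c_i/G)'(y)=g(y)G(y)^{-2}\int_y^1a_iS$, Lemma A.1 shows that $c_1$ and $c_2$ are linearly independent. So there is a first rational tuple for which $A_{ji}=c_i(x_j)$ is invertible. By (A.6), $\|\hat c_i-c_i\|_\infty=O(Ln^{-1/5})$ on $\Omega_n$. For large $n$, Step 2 selects this fixed tuple on $\Omega_n$. From now on, $U$ refers to this tuple.

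By Lemma B.1(i), on $\Omega_n$ the truncation of the bandwidths is inactive, and $\hat A$ may be replaced by $A$. Lemma A.2 then gives
$$\gamma_h=\sum_{i\le d}v_i(U)a_i+O(n^{-1/9}).$$

Write $\langle a_i,\xi_0\rangle$ as a normalized sum of bounded centered variables. In each summand, expand $v_i(U)$ to first order about its value with that observation omitted. The second derivatives of $v$ are bounded, so
$$E\big[v_i(U)\langle a_i,\xi_0\rangle\big]=\sum_jA_{ji}\,E\,\partial_jv_i(U)+O(n^{-1/2}).$$
Thus $D_n=E\Psi(U)+O(n^{-1/9})$, which tends to zero by Lemma B.1(i).

If $P$ is not exceptional, then $\operatorname{dist}(EU,M\mathbb Z^d)\ge R^2$ for all large $n$. Hoeffding's inequality gives $P(|U-EU|>R^2/2)\le4e^{-R^4/4}$. By Lemma B.1(ii),
$$D_n\ge ck^{-2/d}R^{-11}-Ce^{-R^4/4}-Cn^{-1/9}.$$
Since $k\asymp\log n$ and $R=\log k$, the theorem follows. ∎

## C Proof of Theorem 3

We show that the gain is small on a definite fraction of every small cell of the cube. A conditional Borel–Cantelli argument then finishes the proof.

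Call a quantity *negligible* if it is $O(L^{-a})$ for every $a$. For an estimator $T_n$, let $\gamma=\sqrt n(T_n-\hat S)$ when this has norm at most $L^2$, and let $\gamma=0$ otherwise. Put $D^*(\varphi)=E_{P_\varphi}\mathcal D(\gamma)$. On $\Omega_n$ the discarded values of $\mathcal D$ are negative, and everywhere $\mathcal D\le n$. Hence $D_n\le D^*$ up to a negligible term, uniformly on the cube.

**Lemma C.1.** *Let $\varphi$ lie in the cube, and let $u$ be supported in $[0,1]$ with $\|u\|_\infty=O(1)$. Then $s\mapsto D^*(\varphi+su/\sqrt n)$ extends to an entire function that is $O(L^4)$ on $|s|\le1$.*

*Proof.* Let $\lambda_0$ be the hazard of $P$. The likelihood ratio of one observation with respect to $P_\varphi$ is
$$\ell(s)=\Big(1+\frac{s\,u(Z)}{\sqrt n(1+\varphi(Z))}\Big)^{\Delta}\exp\Big(-\frac s{\sqrt n}\int_0^Z\lambda_0u\Big).$$
It is entire, and $E\ell(s)=1$ for all complex $s$ by analytic continuation. On the unit disc, $\ell(s)-1=O(n^{-1/2})$. The likelihood ratio of the sample therefore has second absolute moment $(1+E|\ell(s)-1|^2)^n=O(1)$. The survival function is also entire in $s$, and changes by $O(n^{-1/2})$ on the disc. The Cauchy–Schwarz inequality and $\|\gamma\|\le L^2$ finish the proof. ∎

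For large $k$, put
$$n_k=\lceil\exp(k\log^2k)\rceil,\qquad r_k=(n_kn_{k-1})^{-1/4}.$$
From now on $n=n_k$. Both $(\sqrt n\,r_k)^{-1}$ and $\sqrt n\,r_{k+1}$ are negligible, and $r_k=n^{-1/2+o(1)}$.

Bisect the range of each $\theta_{li}$ repeatedly, until the pieces have length at most $r_k4^{-l}$. Products of these pieces are called *$k$-cells*. They form finite nested partitions of the cube, and their $C^1$ diameters are $O(r_k)$.

Fix a $k$-cell $B$ and a point of it, denoted by a superscript $\circ$. Choose $l$ such that $J=2^l\in[L^{16},2L^{16})$. The sides of $B$ in the coordinates of level $l$ have length at least $r_k/(2J^2)$. For $x\in[0,1]$, put
$$w_x=-S^\circ(x)\,\frac{(1+\varphi^\circ)1_{[0,x]}}{G^\circ},\qquad u_x=\sum_{i=1}^{J-1}w_x(i/J)\,e_{li}.$$
The difference $u_x-w_x$ is bounded, and it is $O(1/J)$ except within $1/J$ of $0$, $x$ and $1$. By (A.1), (A.4) and Lemma A.2,
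$$E_\theta\{\xi(x)-\sigma(u_x)\}^2=O(1/J),\tag{C.1}$$
uniformly in $x$, in $B$, and in $\theta\in B$.

**Lemma C.2.** *For every estimator, with $\eta=1/k$,*
$$\Pi(D^*<\eta\mid B)\ge c/(k\log k).$$

*Proof.* On $[0,1]$ there is a density that vanishes at the endpoints, is at most $1+1/J$, and has Fisher information $O(J)$. One example is the normalized square of a trapezoid with ramps of width $1/(4J)$. Modify $\Pi(\cdot\mid B)$ by using a rescaled copy of this density for each coordinate of level $l$. The resulting prior $\nu$ satisfies $\nu\le3\,\Pi(\cdot\mid B)$. Under $\nu$, let $m=E(\xi\mid\text{data})$. By (A.5) and (C.1),
$$E\|m\|^2\le C/J+CJ^6/(nr_k^2)=O(1/J).$$

Let $F=\{D^*\ge\eta\}$, $b=\nu(F^c)$ and $\hat p=\nu(F\mid\text{data})$. Completing the square in $\gamma$ gives
$$\eta(1-b)\le E[1_F\mathcal D(\gamma)]\le E\,\frac{\|E(\xi1_F\mid\text{data})\|^2}{\hat p},$$
with $0/0=0$. When $\hat p\ge1/2$, the ratio is at most $4\|m\|^2+4E(\|\xi\|^21_{F^c}\mid\text{data})$. When $\hat p<1/2$, it is at most $E(\|\xi\|^2\mid\text{data})$, and this case has probability at most $2b$.

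Hoeffding's and Jensen's inequalities give $E\exp(c\|\xi_0\|^2)\le2$. Hence the integral of $\|\xi\|^2$ over an event of probability at most $2b$ is at most $Cb\log(3/b)+O(n^{-1/2})$. Consequently,
$$\eta(1-b)\le C/J+Cb\log(3/b).$$
Since $1/J=o(\eta)$, this forces $b\ge c/(k\log k)$. ∎

**Lemma C.3.** *For every selector with $h_2\le Cn^{-1/3}$, with $\eta=(\log k)^2/k^2$,*
$$\Pi(D^*<\eta\mid B)\ge c/(k\log k).$$

*Proof.* Write $a=a_1^\circ$. Define the statistic $\tau=\sqrt n\,h_1^2$ if $\|\gamma_h\|\le L^2$ and $\sqrt n\,h_1^2\le L^3$, and $\tau=0$ otherwise. By Lemmas A.1 and A.2, on $\Omega_n$ the first condition implies the second, and $\gamma=\tau a+O(n^{-1/9})$.

Put $u=\int_0^1a(x)u_x\,dx$. This is a combination of the bumps of level $l$, with bounded coefficients. By (C.1), throughout $B$,
$$D^*=-E\{\|a\|^2\tau^2+2\tau\sigma(u)\}+O(L^{-5}).$$

Let $T=\lceil C_1\eta^{-1/2}\rceil$, and consider any segment $\varphi+su/\sqrt n$, $0\le s\le T$, contained in $B$. With $t(s)=E_s\tau$, we have
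$$D^*(s)\le-\|a\|^2t(s)^2-2t'(s)+O(L^{-5}).$$
Integrate against $\varpi(s)=(2/T)\sin^2(\pi s/T)$, integrate by parts, and complete the square. For a large enough constant $C_1$,
$$\int_0^T\varpi D^*\le\frac{4\pi^2}{T^2\|a\|^2}+O(L^{-5})\le\frac\eta2.\tag{C.2}$$

We next turn this bound on the average into a bound on measure. Let $F=\varpi\,(D^*-\eta)$, and divide $[0,T]$ into unit intervals. By Lemma C.1 and Cauchy's estimates, on each interval the Taylor polynomial of $F$ of degree $j$ at the midpoint has error at most $\varepsilon=CL^42^{-j}$. Choose $j\asymp\log k$ so that $T\varepsilon\le\eta/10$. Adding $\varepsilon$ to the Taylor polynomial gives a polynomial $\mathcal P$ with $F\le\mathcal P\le F+2\varepsilon$.

Markov's inequality for polynomials implies $\sup|\mathcal P|\le8j^2\int|\mathcal P|$ on a unit interval. Suppose that $\{s:D^*(s)<\eta\}$ had measure less than $1/(16j^2)$. Then $\int\mathcal P^-\le\frac12\int|\mathcal P|$, so $\int\mathcal P\ge0$ on every interval. This would give $\int_0^TF\ge-2T\varepsilon\ge-\eta/5$, contrary to (C.2). Therefore $D^*<\eta$ on a fraction at least
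$$\frac1{16j^2T}\ge\frac c{k\log k}$$
of every such segment.

The segment starting at $\varphi\in B$ stays in $B$, except for a fraction $O(TJ^3/(\sqrt n\,r_k))=o(1)$ of starting points. Fubini's theorem and the translation invariance of Lebesgue measure in the coordinates of level $l$ complete the proof. ∎

*Proof (Theorem 3).* Take $\eta$ from Lemma C.2 for (a), and from Lemma C.3 for (b). Let $\mathcal F_k$ be generated by the $k$-cells, and let $E_k$ be the union of the $(k+1)$-cells that meet $\{D^*<\eta\}$. By Lemma C.1, $D^*$ varies by $O(L^4\sqrt n\,r_{k+1})$ within a $(k+1)$-cell. This is negligible, so $D_{n_k}<2\eta$ on $E_k$.

Now $E_k\in\mathcal F_{k+1}$ and $\Pi(E_k\mid\mathcal F_k)\ge c/(k\log k)$. These conditional probabilities have a divergent sum. By Lévy's conditional Borel–Cantelli lemma, almost every $\theta$ lies in infinitely many $E_k$. Since $\log n_k\sim k\log^2k$ and $\log\log n_k\sim\log k$, both bounds follow. ∎
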